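\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Underutilizing Manipulable Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Frankel and Kartik showed that a designer who allocates on the basis of manipulable data has a unique optimal linear rule, that its slope is positive and below that of every positive fixed point, and that it underutilizes the data it generates. I give a short proof under the same assumptions. The designer is choosing the point of a parabola nearest to a target outside it, so the optimum is unique. Orthogonality of the regression residual at a fixed point then locates the optimum. The proof has no case distinctions and never expands the quartic loss.
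\end{abstract}

\noindent\emph{JEL Classification:} C72; D82

\noindent\emph{Keywords:} Gaming; Commitment; Hidden Convexity

\section{Introduction}

A college that gives more weight to an entrance exam encourages more coaching. Because applicants differ in their access to coaching, the weight it chooses affects how much the exam reveals. The college could keep re-estimating the relation between scores and aptitude until its rule is the best fit to the data that the rule produces. Such a rule is a \emph{fixed point}. Or it could commit to a rule, anticipating how applicants will respond. How do the two rules compare?

The main result of \citet[Proposition 2]{FK22} answers this question for linear rules. The commitment optimum is unique, has a positive slope, and is flatter than every positively sloped fixed point. It is also flatter than the regression line fitted to its own data. That a fixed point can be improved by flattening it slightly is an envelope argument. The global statement has taken more work, since the loss is a quartic that need not be convex and there may be several fixed points.

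This paper derives the full result from two observations. First, the allocations that the designer can induce, viewed as centered random variables, form a parabola in a Euclidean plane. Her target lies outside the convex region that the parabola bounds, so exactly one allocation is nearest to it. Second, at a fixed point with slope $b>0$, the allocation is the foot of the perpendicular from the target to the line that cuts the parabola at slopes $0$ and $b$. Only slopes between $0$ and $b$ give allocations on the target's side of that line, so only they can do better. The complete argument is in Appendices \ref{app:fp}--\ref{app:identity}.

\paragraph{Related Literature.}
The model and the theorem are due to \citet{FK22}, and theirs is the only earlier proof I know that covers all their parameter values. I keep three elementary steps of it: eliminating the intercept, finding a positive fixed point, and deducing underutilization by continuity. The local gain from flattening is also their idea (their Lemma 1), and they note a precedent in \citet{BG15}. My contribution is the global argument, which yields the local gain as a by-product. Section \ref{sec:compare} compares the proofs.

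\citet{Ball25} studies agents with several manipulable features. As Frankel and Kartik describe it, that paper obtains a related comparison under conditions that make the fixed point unique. (I rely on their account of its working-paper version.) The theorem here allows multiple fixed points.

In machine learning, fixed points and commitment optima are called performatively stable and performatively optimal \citep{PZMH20}. \citet{MPZ21} and \citet{SEA20} give conditions under which related commitment problems can be solved by convex methods. Treating a square as a new variable and relaxing the resulting constraint is a standard device; see \citet{BT96} on hidden convexity in quadratic programs. Closest to my first observation are \citet{WHJLW22}, who rewrite a different Stackelberg regression game as least squares over a sphere. I use no result from these papers.

\section{Model}

\subsection{The Environment}

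An agent's type consists of a \emph{natural action} $\eta$ and a \emph{gaming ability} $\gamma$. These are real random variables with means $\mu_\eta,\mu_\gamma$, variances $\sigma_\eta^2,\sigma_\gamma^2\in(0,\infty)$, and correlation $\rho\in(-1,1)$. Nothing else is assumed about their distribution.

A designer announces a policy $(\beta,\beta_0)\in\R^2$, which assigns the allocation $Y(x)=\beta x+\beta_0$ to an observed action $x$. The agent then takes the action
\begin{equation}\label{eq:response}
x=\eta+m\beta\gamma,
\end{equation}
where $m>0$ is a parameter.

\subsection{The Designer's Problem}

An \emph{optimum} $(\beta^*,\beta_0^*)$ minimizes the welfare loss
\[
\E[(Y(x)-\eta)^2]=\Var(\eta-\beta x)+\bigl(\beta_0-\E[\eta-\beta x]\bigr)^2,
\]
with $x$ given by \eqref{eq:response}. For each $\beta$, exactly one intercept makes the last term vanish. Optima therefore correspond one-to-one to the minimizers over $\beta\in\R$ of
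\[
\Loss(\beta)\equiv\Var(\eta-\beta x).
\]

\subsection{Preliminaries}

\subsubsection{The plane of allocations}

Let $u\equiv\eta-\mu_\eta$ and $v\equiv m(\gamma-\mu_\gamma)$. These random variables are linearly independent, because their variances are positive and $|\rho|<1$. Their span is thus a Euclidean plane, with covariance as the inner product $\ip{\cdot}{\cdot}$ and standard deviation as the norm $\|\cdot\|$. Under slope $\beta$, the centered action and the centered allocation are
\[
x_\beta\equiv u+\beta v
\qquad\text{and}\qquad
y_\beta\equiv\beta x_\beta=\beta u+\beta^2v.
\]
By linear independence, distinct slopes give distinct allocations, $x_\beta\neq0$, and $y_\beta\neq u$. In particular,
\begin{equation}\label{eq:loss}
\Loss(\beta)=\|u-y_\beta\|^2>0.
\end{equation}

\subsubsection{Fixed points}

When the agent responds to slope $\beta$, the least-squares regression of $\eta$ on $x$ has slope
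\begin{equation}\label{eq:ols}
\hat\beta(\beta)\equiv\frac{\Cov(\eta,x)}{\Var(x)}=\frac{\ip{u}{x_\beta}}{\|x_\beta\|^2}.
\end{equation}
A policy is a \emph{fixed point} if it coincides with the regression line that it induces. The intercept does not affect behavior, so I identify a fixed point with its slope, a number $b$ such that $\hat\beta(b)=b$.

\begin{proposition}\label{prop:fp}
The function $\hat\beta$ is continuous, and $\hat\beta(0)=1$. Zero is not a fixed point, and a positive fixed point exists.
\end{proposition}

\section{Analysis}

\subsection{Main Result}

\begin{proposition}[Frankel and Kartik]\label{prop:main}
The designer has exactly one optimum $(\beta^*,\beta_0^*)$. Its slope satisfies $0<\beta^*<b$ for every fixed point $b>0$, and $\hat\beta(\beta^*)>\beta^*$.
\end{proposition}

For an example, let $m=1$, $\sigma_\eta^2=42$, $\sigma_\gamma^2=3$, and $\Cov(\eta,\gamma)=-11$. The fixed points are $2$, $7/3$, and $3$. The optimal slope is $\beta^*=3/2$, and the regression on the resulting data has the larger slope $34/21$.

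\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=6]
\fill[gray!15] plot[domain=-0.45:0.95,samples=60] (\x,{\x*\x}) -- (-0.45,0.9025) -- cycle;
\draw[thick] plot[domain=-0.45:0.95,samples=60] (\x,{\x*\x});
\draw[line width=2pt] plot[domain=0:0.6823,samples=40] (\x,{\x*\x});
\draw[dashed] (-0.2,-0.1365) -- (1.15,0.7847);
\draw (1,0) -- (0.6823,0.4656);
\draw[dotted,thick] (1,0) -- (0.5898,0.3478);
\fill (0,0) circle (0.012);
\fill (1,0) circle (0.012);
\fill (0.6823,0.4656) circle (0.012);
\fill (0.5898,0.3478) circle (0.012);
\node at (0.11,-0.06) {$y_0=0$};
\node at (1.05,0) {$u$};
\node at (0.64,0.52) {$y_b$};
\node at (0.60,0.25) {$y_{\beta^*}$};
\node at (0.1,0.55) {$K$};
\end{tikzpicture}
\caption{The parabola of allocations when $m=\sigma_\eta=\sigma_\gamma=1$ and $\rho=0$. The residual $u-y_b$ at the fixed point $b$ is perpendicular to the dashed line. The bold arc corresponds to $0<\beta<b$.}
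\label{fig:parabola}
\end{figure}

Figure \ref{fig:parabola} shows why the result holds. The allocations $y_\beta$ form the boundary of the convex set
\begin{equation}\label{eq:K}
K\equiv\{su+tv: t\ge s^2\}.
\end{equation}
The target $u$ has coordinates $(s,t)=(1,0)$ and so lies outside $K$. Allowing the designer to choose any point of $K$ therefore does not help her, and this enlarged problem has a unique solution.

Now hold the agent's behavior at its response to a fixed point $b>0$. The centered allocations available from those data are the multiples of $x_b$, which form the dashed line. The best of them is $y_b$, by the definition of a fixed point. Any allocation on the far side of the line is worse still, which leaves only the bold arc. The following identity makes this precise.

\begin{lemma}\label{lem:identity}
For every fixed point $b$ and every $\beta\in\R$,
\begin{equation}\label{eq:identity}
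\Loss(\beta)-\Loss(b)=\|y_\beta-y_b\|^2+\frac{2\Loss(b)}{b}\,\beta(\beta-b).
\end{equation}
In particular, $\Loss'(b)=2\Loss(b)>0$.
\end{lemma}

The derivative shows that some slope improves on $b$. For $b>0$, the identity shows that every such slope lies in $(0,b)$.

\begin{remark}
The identity also ranks fixed points. If $0<b<b'$, then \eqref{eq:identity} gives $\Loss(b)<\Loss(b')$. Likewise, every positive fixed point is strictly better than every policy with $\beta\le0$.
\end{remark}

\subsection{Comparison with the Original Proof}\label{sec:compare}

\citet{FK22} write the loss as an explicit quartic and study it in five steps. They analyze the boundary case $\rho=1$, exclude negative slopes by a reflection argument, and solve the boundary case $\rho=-1$. They then apply monotone comparative statics in $\rho$ to confine the minimizers to $(0,2)$. Last, they count the critical points in that interval, distinguishing cases by the sign of $\rho$ and by the curvature of the loss. A separate lemma signs $\Loss'(b)$ by decomposing the loss and differentiating the correlation between $x$ and $\eta$.

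Here, projection onto $K$ and identity \eqref{eq:identity} replace all of these steps. The parameters $m$, $\sigma_\eta$, $\sigma_\gamma$, and $\rho$ are used once, to see that $u$ and $v$ are linearly independent.

\section{Discussion}

\subsection{Mixed Dimensions of Interest}

The position of the target matters. Suppose that the designer wants to match $(1-\kappa)\eta+\kappa\gamma$, with $\kappa\in(0,1)$. Her centered target is then $(1-\kappa)u+(\kappa/m)v$. It lies outside $K$ exactly when $\kappa<m(1-\kappa)^2$, that is, when
\[
\kappa<\bar\kappa\equiv1-\frac{\sqrt{1+4m}-1}{2m}.
\]
This is the threshold at which \citet[Proposition 5]{FK22} find, for $\rho=0$, that flattening gives way to steepening. It is the weight at which the target crosses the parabola, a condition that does not involve the variances. Above it the target is inside $K$, and the projection argument does not apply.

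\subsection{Nonlinear Responses}

The linearity of the agent's response in $\beta$ matters much less.

\begin{proposition}\label{prop:nonlinear}
Replace \eqref{eq:response} by $x=\eta+mh(\beta)\gamma$, where $h:\R\to\R$ is continuous and strictly increasing, $h(0)=0$, and $h$ has a positive derivative at every $\beta>0$. Then an optimum and a positive fixed point exist. Every optimum satisfies $0<\beta^*<b$ for every fixed point $b>0$, and $\hat\beta(\beta^*)>\beta^*$. If $\beta h(\beta)$ is convex, the optimum is unique.
\end{proposition}

For instance, let $p>1$, and suppose that an agent with $\gamma>0$ maximizes her allocation less the cost $|x-\eta|^p/\bigl(p(m\gamma)^{p-1}\bigr)$. Her response has $h(\beta)=\sign(\beta)|\beta|^{1/(p-1)}$, and $\beta h(\beta)=|\beta|^{p/(p-1)}$ is convex. All of Proposition \ref{prop:main} therefore holds for these costs. The original model is the case $p=2$.

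\section{Conclusion}

The case for underutilizing manipulable data reduces to two facts of plane geometry: a convex set has one point nearest to a given target, and a secant line cuts one bounded arc from a parabola. Neither depends on how natural actions and gaming abilities are correlated. With several manipulable features the allocations no longer trace a plane curve, and I leave open how much of the argument carries over.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{prop:fp}}\label{app:fp}

By \eqref{eq:ols}, $\hat\beta$ is an affine function divided by an everywhere positive polynomial of degree two. So it is continuous and tends to $0$ as $\beta\to\infty$. Since $\hat\beta(0)=1$, zero is not a fixed point, and the intermediate value theorem gives $b>0$ with $\hat\beta(b)=b$. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\noindent\underline{Step 1:} \emph{There is exactly one optimum.} The set $K$ in \eqref{eq:K} is nonempty, closed, and convex, so it has exactly one point nearest to $u$.\footnote{A nearest point exists by compactness, and the midpoint of two distinct nearest points would be a strictly nearer point of $K$.} Since $u\notin K$, that point lies on the boundary of $K$, which is $\{y_\beta:\beta\in\R\}$. By \eqref{eq:loss}, $\Loss$ has exactly one minimizer $\beta^*$.

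\medskip
\noindent\underline{Step 2:} \emph{Flattening.} Let $b$ be any positive fixed point; there is one by Proposition \ref{prop:fp}. Lemma \ref{lem:identity} gives $\Loss'(b)\ne0$, so $\Loss(\beta^*)<\Loss(b)$. Then \eqref{eq:identity} forces $\beta^*(\beta^*-b)<0$, that is, $0<\beta^*<b$.

\medskip
\noindent\underline{Step 3:} \emph{Underutilization.} The continuous function $\hat\beta(\beta)-\beta$ equals $1$ at $\beta=0$. By Step 2 it has no zero in $(0,\beta^*]$. Hence it is positive at $\beta^*$. \qed

\subsection{Proof of Lemma \ref{lem:identity}}\label{app:identity}

Let $r\equiv u-y_b=u-bx_b$. By \eqref{eq:ols}, the condition $\hat\beta(b)=b$ says that $\ip{r}{x_b}=0$. Since $y_b=bx_b$, $u=r+y_b$, and $v=(x_b-u)/b$, it follows in turn that
\[
\ip{r}{y_b}=0,\qquad \ip{r}{u}=\|r\|^2=\Loss(b),\qquad \ip{r}{v}=-\Loss(b)/b.
\]
Therefore
\begin{align*}
\Loss(\beta)=\|r-(y_\beta-y_b)\|^2
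&=\Loss(b)+\|y_\beta-y_b\|^2-2\ip{r}{\beta u+\beta^2v}\\
&=\Loss(b)+\|y_\beta-y_b\|^2-2\Loss(b)\bigl(\beta-\beta^2/b\bigr),
\end{align*}
which is \eqref{eq:identity}. The term $\|y_\beta-y_b\|^2$ has derivative zero at $\beta=b$, where it is minimized. So $\Loss'(b)=2\Loss(b)$, which is positive by \eqref{eq:loss}. \qed

\subsection{Proof of Proposition \ref{prop:nonlinear}}

Now set $x_\beta\equiv u+h(\beta)v$ and $y_\beta\equiv\beta x_\beta$. Equations \eqref{eq:loss} and \eqref{eq:ols} still hold, with $y_\beta\neq u$ because $h(1)\ne0$. The norm $\|x_\beta\|$ is at least the distance $d>0$ from $u$ to the line spanned by $v$. So $\hat\beta$ is continuous, and $|\hat\beta|\le\|u\|/d$ by the Cauchy--Schwarz inequality. As $\hat\beta(0)=1$, a positive fixed point exists.

Let $b$ be any positive fixed point. The computation in Appendix \ref{app:identity}, now with $\ip{r}{v}=-\Loss(b)/h(b)$, gives
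\[
\Loss(\beta)-\Loss(b)=\|y_\beta-y_b\|^2+\frac{2\Loss(b)}{h(b)}\,\beta\bigl(h(\beta)-h(b)\bigr).
\]
Thus $\Loss(\beta)\ge\Loss(b)$ for $\beta\notin(0,b)$, and the minimum of the continuous function $\Loss$ over $[0,b]$ is a global minimum. This minimum is below $\Loss(b)$, because $\Loss'(b)=2\Loss(b)\,b\,h'(b)/h(b)>0$. Every minimizer therefore lies in $(0,b)$, and Step 3 of Appendix \ref{app:main} applies to it unchanged.

If $\beta h(\beta)$ is convex, Step 1 of Appendix \ref{app:main} applies to the closed convex set $\{su+tv:t\ge sh(s)\}$, which excludes $u$ because $h(1)>0$. \qed

\end{document}
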